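# The Price of Universality in Estimating the Residual Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—An estimator of the waiting time to the next zero that is consistent for all ergodic binary processes has to skip some instants. Morvai and Weiss showed that, under a moment condition, the skipped instants can have density zero on renewal processes. We consider every class of processes that is closed under weakening the dependence on the past and whose transition probabilities lie in a fixed interval $[a,1-a]$, $a>0$. For each such class we determine how many instants a universally consistent scheme must skip, up to logarithmic factors and a power change of time. The optimal exponent, normalized by the min-entropy rate, is exactly a packing type dimension of the class. Finitely many skips suffice if and only if the class is equicontinuous. For density one we give a sufficient condition and a weaker necessary one, and an exact criterion for classes defined through renewal words.

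## I. INTRODUCTION AND RESULTS

Throughout, $\{X_n\}$ is a stationary and ergodic process with values in $\{0,1\}$ and law $P$, and $P(X_0=0)>0$. We write $X_i^j$ for $(X_i,\dots,X_j)$. Words are written in the order of time, and the empty word is allowed. If a word $u$ has probability $P(u)>0$, the *hazard* after $u$ is $q_P(u)=P(u0)/P(u)$.

Let $\sigma_n$ count the ones between time $n$ and the next zero. We want to estimate $E(\sigma_n|X_0^n)=\theta_P(X_0^n)$, where

$$\theta_P(u)=\sum_{j\ge1}\frac{P(u1^j)}{P(u)}=\sum_{j\ge1}\prod_{i=0}^{j-1}\bigl(1-q_P(u1^i)\bigr).\tag{1}$$

This is finite when $u$ contains a zero, because the events that the past ends in $u1^j$ are then disjoint.

A *scheme* looks at $X_0^n$ and either stops and gives an estimate $f(X_0^n)$, or skips the instant $n$. Let $S_n$ be the number of skipped instants in $[0,n]$. The stopping times have density one when $S_n=o(n)$. We call the scheme *universal* if, for every process as above, almost surely it stops infinitely often and $f(X_0^n)-\theta_P(X_0^n)\to0$ along the stops.

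Morvai and Weiss [1], [2] joined a slow estimator to a fast one by means of a test. The scheme in [1] is consistent when $E\sigma_0^\alpha<\infty$ for a given $\alpha>2$, and has density one if the process is also a renewal process. In the opposite direction, a universal estimator of the probability of the next symbol cannot eventually stop at every instant on all Markov chains [4]. Our aim is to identify the property of a class that allows a universal scheme to stop often on it, and to find how often.

Fix $0<a<1/2$, and let $\mathcal P$ be the set of ergodic laws with $a\le q_P(u)\le1-a$ for all words $u$. This will restrict only the processes on which the scheme is to be fast. It excludes the heavy-tailed renewal processes allowed in [1]. Some restriction is needed, since no scheme is consistent with density one on all renewal processes ([3], Theorem 4).

For $P\in\mathcal P$, the influence of what precedes a word $w$ is

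$$\omega_P(w)=\sup_{z,z'}|q_P(zw)-q_P(z'w)|,$$

where $z,z'$ range over all words. A nonempty class $\mathcal C\subseteq\mathcal P$ is *solid* if $P\in\mathcal C$, $Q\in\mathcal P$ and $\omega_Q\le\omega_P$ imply $Q\in\mathcal C$.

Every class defined by upper bounds on $\omega_P$ is solid, and so is every union of such classes. Within $\mathcal P$ this includes the renewal processes, Markov chains of bounded or of arbitrary order, unions of context tree models, kernels with a given modulus of continuity, and the locally continuous kernels of [11]. Markov chains will always have finite order.

A *tree* is a set of words closed under taking suffixes. Let $|K|_k$ be the number of words of length at most $k$ in a tree $K$. For $\delta>0$ put

$$\tau_\delta(P)=\{w:\omega_P(w)>\delta\},$$

which is a tree. Given a class $\mathcal C$, let $\mathcal F_\delta$ consist of the finite trees that lie in $\tau_\delta(P)$ for some $P\in\mathcal C$. A tree is a *$\delta$-limit tree* if all its finite subtrees belong to $\mathcal F_\delta$, and a *limit tree* if this holds for some $\delta>0$.

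A limit tree need not come from any one member of the class. For instance, a Markov chain has finite trees $\tau_\delta$, yet the set of all words is a limit tree of the class of all Markov chains in $\mathcal P$.

Let $\varphi\ge1$ be nondecreasing. We say that $\mathcal C$ is *$\varphi$-coverable* if there are trees $K_1\subseteq K_2\subseteq\cdots$ such that every limit tree lies in one of them and $|K_m|_k=O(\varphi(k))$ for each fixed $m$. Define

$$\dim\mathcal C=\inf\{s\ge0:\ \mathcal C\text{ is }2^{sk}\text{-coverable}\}\in[0,1].$$

Our scheme, like that of [1], has two auxiliary algorithms and a test. For $n\ge3$ let $N_n(w)$ be the number of $0\le t<n$ for which $w$ is a suffix of $X_0^t$. Let $\hat q_n(w)$ be the fraction of these $t$ with $X_{t+1}=0$. Call $w$ *frequent at time $n$* if $N_n(w)\ge(\ln n)^3$, and put $r_n=2/\ln n$.

The fast algorithm uses increasing trees $K_m$ such that every limit tree lies in one of them. For $u\notin K_m$, the *context* $c_m(u)$ is the shortest suffix of $u$ outside $K_m$. Call $n\ge3$ *$m$-good* if, for each $0\le j<m$, the word $X_0^n1^j$ is outside $K_m$ and its context is frequent at time $n$. Let $B_m$ be the set of all other instants. A suffix of a frequent word is frequent, so $B_m\subseteq B_{m+1}$. At an $m$-good instant put

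$$h_{n,m}=\sum_{j=1}^{m}\prod_{i=0}^{j-1}\bigl(1-\hat q_n(c_m(X_0^n1^i))\bigr).$$

The slow algorithm is a truncated form of the one in [1]. Its stopping times, introduced in [7], are $\eta_0=0$ and

$$\eta_{k+1}=\eta_k+\min\{t>0:X_t^{t+\eta_k}=X_0^{\eta_k}\}.$$

Let $Y_j=\min(\sigma_{\eta_j},\lfloor j^{1/3}\rfloor)$ if $X_0^{\eta_j}$ contains a zero, and $Y_j=0$ otherwise. The last zero of $X_0^{\eta_j}$ recurs in $(\eta_j,\eta_{j+1}]$, so $Y_j$ is determined by $X_0^{\eta_{j+1}}$. The estimate at time $\eta_k$, $k\ge1$, is

$$\bar Y_k=\frac1k\sum_{j=0}^{k-1}Y_j.$$

For the test, let $\hat\omega_n(w)$ be the maximum of $|\hat q_n(zw)-\hat q_n(z'w)|$ over frequent words $zw,z'w$, or zero if there are none. The test *passes* at time $n\ge3$ if both of the following hold:

- Every frequent $w$ satisfies $a-r_n\le\hat q_n(w)\le1-a+r_n$.
- Some $Q\in\mathcal C$ satisfies $\hat\omega_n(w)\le\omega_Q(w)+2r_n$ for all $w$.

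The final scheme uses levels $m(n)$, determined by $X_0^n$, that tend to infinity almost surely under every $P\in\mathcal P$. If the test passes and $n\notin B_{m(n)}$, it gives $h_{n,m(n)}$. Failing that, it gives $\bar Y_k$ if $n=\eta_k$ with $k\ge1$, and otherwise it skips $n$.

Let $k_P(n)$ be the least $k$ such that all words of length $k$ have probability at most $1/n$. It is $O(\log n)$ uniformly on $\mathcal P$.

**Theorem 1** *Let $\mathcal C\subseteq\mathcal P$ be nonempty.*

*(a) If $\mathcal C$ is $\varphi$-coverable, there is a universal scheme such that for every $P\in\mathcal C$, almost surely*

$$S_n=O\bigl((\log n)^6\,\varphi(k_P(n))\bigr).$$

*(b) Let $\mathcal C$ be solid, let $\epsilon>0$, and let $\psi\ge1$ be nondecreasing. Suppose that a universal scheme has $S_n=O(\psi(n))$ almost surely for every Markov chain in $\mathcal C$ whose hazards are within $\epsilon$ of $1/2$. Then $\mathcal C$ is $(k+1)\psi(b^k)$-coverable for every $b>2$.*

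For a given scheme, let $s(P)$ be the infimum of the $s\ge0$ for which $S_n=O(n^s)$ almost surely under $P$. The min-entropy rate is

$$H(P)=\liminf_{k\to\infty}-\frac1k\log_2\max_{|w|=k}P(w).$$

**Corollary 1** *For every solid class $\mathcal C\subseteq\mathcal P$,*

$$\inf_{\text{universal schemes}}\ \sup_{P\in\mathcal C}\ H(P)\,s(P)=\dim\mathcal C.$$

*Some universal scheme has $S_n=O((\log n)^c)$ almost surely on $\mathcal C$, for some fixed $c$, if and only if $\mathcal C$ is $(k+1)^d$-coverable for some $d$.*

In particular, the minimax value of $s(P)$ itself lies between $\dim\mathcal C$ and $\dim\mathcal C/\log_2\frac1{1-a}$.

The next theorem concerns the set of pasts at which the class is not equicontinuous,

$$Z=\Bigl\{x_{-\infty}^0:\ \lim_{k\to\infty}\sup_{P\in\mathcal C}\omega_P(x_{-k}^0)>0\Bigr\}.$$

We write $P(Z)$ for $P(X_{-\infty}^0\in Z)$.

**Theorem 2** *Let $\mathcal C\subseteq\mathcal P$ be solid.*

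*(a) Some universal scheme skips only finitely many instants, almost surely for every $P\in\mathcal C$, if and only if $Z$ is empty.*

*(b) If $P(Z)=0$ for every $P\in\mathcal P$, then some universal scheme has density one almost surely for every $P\in\mathcal C$. If such a scheme exists, then $Z$ is covered by countably many closed sets, each of which is null for some Markov chain in $\mathcal C$. In particular $Z$ is meager.*

We do not close the gap between the two conditions in (b) for all solid classes. It does close when the class is defined through renewal words. Put $\omega_P^*(w)=\sup_v\omega_P(wv)$. This vanishes exactly when $w$ is a renewal word, that is, when the future after $w$ is independent of what preceded $w$.

**Corollary 2** *Let $\mathcal C\subseteq\mathcal P$ be nonempty, and suppose that $P\in\mathcal C$, $Q\in\mathcal P$ and $\omega_Q^*\le\omega_P^*$ imply $Q\in\mathcal C$. Then some universal scheme has density one on $\mathcal C$ if and only if*

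$$\inf_w\ \sup_{P\in\mathcal C}\ \omega_P^*(w)=0.$$

Among these classes, therefore, density one requires common approximate renewal words. In [1] the word is $0$.

Three examples follow. They use the fact that every finite tree $F$ equals $\{w:\omega_P(w)>0\}$ for a chain $P\in\mathcal P$ with $\omega_P=1-2a$ on $F$. To obtain $P$, take the shortest suffix of the past outside $F$, and let the hazard be $a$ or $1-a$ according to its oldest letter.

**Example 1.** Fix $d\ge1$ and a sequence $\beta_k\to0$. Require $\omega_P(w)\le\beta_{|w|}$ whenever $w$ contains at least $d$ zeros. This class is $(k+1)^d$-coverable, so $O((\log n)^{d+6})$ skips suffice. The case $d=1$, $\beta_k=0$ gives the renewal processes in $\mathcal P$.

**Example 2.** Let $\Lambda$ be a nonempty closed set of pasts. Take the Markov chains in $\mathcal P$ for which $\{w:\omega_P(w)>0\}$ consists of suffixes of a single point of $\Lambda$. The maximal limit trees are the suffix sets of the points of $\Lambda$, and $Z=\Lambda$. Thus $\dim\mathcal C$ is the infimum, over countable closed covers of $\Lambda$, of the supremum of their upper box dimensions. This is the packing dimension of $\Lambda$ [15], when cylinders of length $k$ have diameter $2^{-k}$. So every value in $[0,1]$ occurs.

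If $\Lambda$ is the whole space, density one is impossible, although each member has just one branch of dependence. For renewal processes that branch is known in advance.

**Example 3.** For a set $I$ of positive integers let

$$K_I=\{1^k:k\ge0\}\cup\{u01^m:m\in I,\ |u|\le m^2\}.$$

A process with $\omega_P=0$ outside $K_I$ behaves as a renewal process except at the ages in $I$. If $I$ is unknown and $|I|\le d$, the class is $(k+1)$-coverable, and $O((\log n)^7)$ skips suffice.

If $I$ is only known to be finite, $Z$ is still the single past $\cdots111$, so density one is possible. But the union of all the $K_I$ is now a limit tree, with at least $2^{m^2}$ words of length $m^2+m+1$. Hence $\dim\mathcal C=1$, and no universal scheme has $S_n=O(n^s)$ on the whole class for a fixed $s<1$.

## II. PROOF OF THE THEOREMS

Steps 1–4 show that our scheme is universal, and Steps 5 and 6 count its skips. Steps 7–10 give the lower bounds, and Step 11 the corollaries. We write $[w]$ for the set of pasts ending in $w$, and $\partial K$ for the closed set of pasts all of whose suffixes lie in the tree $K$.

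**Step 1.** We show that $\bar Y_k-\theta_P(X_0^{\eta_k})\to0$ almost surely, with no moment assumption.

Each $X_0^{\eta_k}$ is a suffix of $X_0^{\eta_{k+1}}$, so these words are the suffixes of a left-infinite sequence $\tilde X$. By Steps 0–3 of [1], which use no moments, $\tilde X$ has the law of $X_{-\infty}^0$.

The events $\{X_{-t}^0=01^t\}$, $t\ge0$, cover almost every past. On each of them the integral of $\sigma_0$ is $\sum_{j\ge1}P(01^{t+j})\le1$. Martingale convergence on these events shows that $\theta_P(X_0^{\eta_j})$ tends almost surely to a finite limit $\theta_\infty$. This limit is $E(\sigma_0|X_{-\infty}^0)$ evaluated at $\tilde X$.

Let $\theta^M_P$ be the sum of the first $M$ terms of (1). In the same way $\theta^M_P(X_0^{\eta_j})$ converges for each $M$, and the limits increase to $\theta_\infty$. For all large $j$,

$$\theta_P^M(X_0^{\eta_j})\le E(Y_j|X_0^{\eta_j})\le\theta_P(X_0^{\eta_j}),$$

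so $E(Y_j|X_0^{\eta_j})\to\theta_\infty$. The variables $Y_j-E(Y_j|X_0^{\eta_j})$ are martingale differences bounded by $j^{1/3}$, and $\sum j^{2/3}/j^2<\infty$. By the martingale strong law their averages tend to zero. Hence $\bar Y_k\to\theta_\infty$.

**Step 2.** Let $\bar q_n(w)$ be the average of $q_P(X_0^t)$ over the instants $t$ counted by $N_n(w)$. We show that almost surely, for all large $n$,

$$|\hat q_n(w)-\bar q_n(w)|\le r_n\quad\text{for every frequent }w.\tag{2}$$

Fix $0\le t<n$ and $0\le l\le t+1$, and let $w$ be the suffix of $X_0^t$ of length $l$. The successive instants $t=t_1<t_2<\cdots$ at which $w$ ends are stopping times. The variables

$$D_i=I_{\{X_{t_i+1}=0\}}-q_P(X_0^{t_i})$$

are martingale differences, each confined to a predictable interval of length one. For $N\ge(\ln n)^3$ the Azuma–Hoeffding inequality gives

$$P\Bigl(\Bigl|\sum_{i=1}^N D_i\Bigr|>Nr_n\Bigr)\le2e^{-2Nr_n^2}\le2n^{-8}.$$

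Every frequent word arises in this way, with $t$ the end of its first occurrence and $N=N_n(w)\le n$. There are at most $(n+1)^3$ triples $(t,l,N)$, so the Borel–Cantelli lemma gives (2).

**Step 3.** We show that the test eventually always passes if $P\in\mathcal C$. We also show that almost surely, if it passes infinitely often, then $P\in\mathcal P$ and each $\tau_\delta(P)$ is a $\delta$-limit tree.

The number $\bar q_n(zw)$ is an average of hazards after words ending in $w$. So the first claim follows from (2), with $Q=P$.

For the second, the ergodic theorem shows that almost surely every word $w$ of positive probability is eventually frequent and $\hat q_n(w)\to q_P(w)$. If the test passes infinitely often, its first condition forces $P\in\mathcal P$. Now let $F\subseteq\tau_\delta(P)$ be a finite tree. For $w\in F$,

$$\liminf_{n\to\infty}\hat\omega_n(w)\ge\omega_P(w)>\delta.$$

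At a sufficiently late pass, the law $Q\in\mathcal C$ supplied by the test therefore has $\omega_Q>\delta$ on $F$. Thus $F\in\mathcal F_\delta$.

**Step 4.** We show that the scheme is universal.

It stops at every $\eta_k$, $k\ge1$, and the slow estimates are consistent by Step 1. It remains to treat the case of infinitely many fast estimates. By Step 3 we may then assume that $P\in\mathcal P$ and that each $\tau_\delta(P)$ is a limit tree.

Fix $\delta>0$. For large $n$ the level $m=m(n)$ satisfies $\tau_\delta(P)\subseteq K_m$. Suppose that $n$ is $m$-good, and let $c=c_m(X_0^n1^i)$ with $i<m$. Then $\omega_P(c)\le\delta$, and (2) gives

$$|\hat q_n(c)-q_P(X_0^n1^i)|\le\delta+r_n.$$

For large $n$ both numbers lie in $[a/2,1]$. So the $j$th products in (1) and in $h_{n,m}$ differ by at most $j(1-a/2)^{j-1}(\delta+r_n)$. Summing, and bounding the tail of (1), we obtain

$$|h_{n,m}-\theta_P(X_0^n)|\le\frac4{a^2}(\delta+r_n)+\frac{(1-a)^m}{a}.$$

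Since $m(n)\to\infty$ and $\delta$ is arbitrary, the fast estimates are consistent.

**Step 5.** We prove Theorem 1(a).

Use the trees $K_m$ of a $\varphi$-cover. Let $P\in\mathcal P$, let $N\ge8$ be a power of two, and put $k=k_P(N/2)$. We first show that

$$E\,|B_m\cap[0,N]|\le C_m(\ln N)^3\varphi(k),\tag{3}$$

where $C_m$ depends on neither $P$ nor $N$.

Fix $j<m$. Call $n\in[3,N]$ *$j$-bad* if the requirement for being $m$-good fails at this $j$. This event is determined by $X_0^n$. Given the event, the next $j$ symbols are all ones with probability at least $a^m$, and in that case we call $n$ *confirmed*. For a confirmed $j$-bad instant put $t=n+j$. There are three possibilities.

1. The word $X_0^t$ is shorter than $k$. There are at most $k$ such instants.
2. The suffix of $X_0^t$ of length $k$ lies in $K_m$. By stationarity the expected number of such instants is at most $(N+1)|K_m|_k\cdot2/N\le4|K_m|_k$.
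3. The context $c=c_m(X_0^t)$ has length at most $k$ and was not frequent at time $n$. Then $c$ has ended fewer than $(\ln N)^3+m$ times before $t$. A context is either empty or a letter followed by a word of $K_m$. So there are at most $1+2|K_m|_k$ choices of $c$, and each accounts for at most $(\ln N)^3+m+1$ instants.

Add these bounds, multiply by $a^{-m}$, and sum over $j<m$. Since $k=O(\ln N)$ and $|K_m|_k=O(\varphi(k))$, we get (3).

Choose deterministic nondecreasing levels $m(n)\to\infty$ with $C_{m(n)}\le\ln n$ for all large $n$. By Markov's inequality, for large $N$,

$$P\bigl(|B_{m(N)}\cap[0,N]|>(\ln N)^6\varphi(k)\bigr)\le(\ln N)^{-2}.$$

This is summable over the powers of two. Now let $P\in\mathcal C$ and $N/2<n\le N$. Apart from the finitely many failures of the test, every skipped instant up to $n$ lies in $B_{m(N)}$. Also $k\le k_P(n)$. The Borel–Cantelli lemma completes the proof.

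**Step 6.** We prove the sufficiency statements in Theorem 2.

Put $Z_\delta=\bigcup_{P\in\mathcal C}\tau_\delta(P)$ and $K_m=Z_{1/m}$. Every limit tree lies in some $K_m$, and $Z=\bigcup_m\partial K_m$.

Let $P\in\mathcal P$ and $k\ge m$. Almost surely all words of length at most $k$ are eventually frequent. So for every large $n\in B_m$ there is a $j<m$ such that the suffix of $X_0^n1^j$ of length $k$ lies in $K_m$.

If $Z$ is empty, each $K_m$ is finite by König's lemma, and hence each $B_m$ is finite. Let $m(n)$ be the largest $m\le n$ with $n\notin B_m$, or $1$ if there is none. Then $m(n)\to\infty$, and eventually $n\notin B_{m(n)}$. By Step 3 only finitely many instants are skipped when $P\in\mathcal C$.

Suppose next that $P(Z)=0$ for all $P\in\mathcal P$. Since $P(v)\le a^{-j}P(v1^j)$, the ergodic theorem bounds the upper density of $B_m$ by

$$ma^{-m}P(X_{-k+1}^0\in K_m).$$

As $k\to\infty$ this tends to $ma^{-m}P(\partial K_m)=0$. Let $m(n)$ be the largest $m\le n$ with $|B_m\cap[0,n]|\le2^{-m}n$, or $1$ if there is none. Again $m(n)\to\infty$.

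For $m\ge2$, at most $2^{-m}N$ instants $n\le N$ have both $m(n)=m$ and $n\in B_m$, as one sees by considering the last of them. For each $M$, only finitely many $n$ have $m(n)\le M$. So for $P\in\mathcal C$ we get $\limsup S_N/N\le2^{-M}$ for every $M$.

**Step 7.** From now on the scheme is arbitrary. We show that a scheme with few skips must stop at the first occurrence of some word from a large set.

Let $P\in\mathcal P$ be a Markov chain of order $d$. For a nonempty word $w$, let $T_w$ be the first $n\ge0$ at which $w$ is a suffix of $X_0^n$. The past affects the conditional probabilities of only the first $d$ letters of a word $v$. Thus, for every past $x$,

$$P(v\mid x)\ge a^dP(v).\tag{4}$$

We use the gambling argument of Li [16] to show that

$$ET_w\le C/P(w),\qquad C=a^{-d-1}.\tag{5}$$

Before each symbol $X_0,X_1,\dots$ a new gambler arrives with one unit. He stakes his whole fortune, at fair odds, on the successive letters of $w$. The total fortune at time $n$, minus $n+1$, is a martingale of mean zero.

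Up to time $T_w$, the gamblers who are not ruined have matched distinct prefixes $v$ of $w$. By (4), each of them holds at most

$$\frac{a^{-d}}{P(v)}\le\frac{a^{-d}(1-a)^{|w|-|v|}}{P(w)}.$$

The total is at most $C/P(w)$. Optional stopping at $\min(T_w,n)$, followed by $n\to\infty$, gives (5).

Now let $W$ be a finite nonempty set of nonempty words, none a suffix of another, each of probability at least $\rho$. Put $N=\lceil8C/\rho\rceil$. We claim that

$$P\bigl(S_N>|W|/8\bigr)\le\tfrac18\ \Longrightarrow\ P(\text{the scheme stops at }T_w)\ge\tfrac12\ \text{ for some }w\in W.\tag{6}$$

Indeed, the times $T_w$, $w\in W$, are distinct. So the number of them that are skipped is at most

$$\min(S_N,|W|)+\#\{w\in W:T_w>N\}.$$

By the hypothesis and (5), its expectation is at most $3|W|/8$. This proves (6).

**Step 8.** We show that repeated stops at first occurrences rule out universality.

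Let $0<\epsilon\le1/2-a$. For a finite tree $F$, let $\mathcal M_\epsilon(F)$ be the set of stationary Markov chains with the following property: the probability $g(x)$ of a zero after the past $x$ depends only on the shortest suffix of $x$ outside $F$, and $|g-1/2|\le\epsilon$.

These chains belong to $\mathcal P$. Their functions $\omega$ vanish outside $F$ and are at most $2\epsilon$ on $F$. Consequently,

$$\mathcal M_\epsilon(F)\subseteq\mathcal C\quad\text{if }\mathcal C\text{ is solid},\ F\in\mathcal F_\delta\text{ and }2\epsilon\le\delta.\tag{7}$$

For a nonempty family $\mathcal D$ of finite trees and $F\in\mathcal D$, let $K(\mathcal D,F)$ be the union of the members of $\mathcal D$ that contain $F$.

*Claim.* Suppose that for every $F\in\mathcal D$ and every $P\in\mathcal M_\epsilon(F)$ there are arbitrarily long words $w\in K(\mathcal D,F)$ such that the scheme stops at $T_w$ with $P$-probability at least $1/2$. Then the scheme is not universal.

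Let $\mathcal Y$ be the weak closure of $\bigcup_{F\in\mathcal D}\mathcal M_\epsilon(F)$. It is a compact metrizable set of stationary laws, all with hazards in $[a,1-a]$. The terms of (1) are at most $(1-a)^j$, so $\theta_Q(u)$ is continuous in $Q\in\mathcal Y$ for each $u$.

Let $G_m$ be the set of $Q\in\mathcal Y$ for which

$$Q\bigl(\text{the scheme stops at some }n\ge m\text{ with }|f(X_0^n)-\theta_Q(X_0^n)|>\epsilon/2\bigr)>1/5.$$

Membership in $G_m$ is witnessed by finitely many words and strict inequalities. Hence $G_m$ is open.

We prove that $G_m$ is dense. Take $F\in\mathcal D$ and $P\in\mathcal M_\epsilon(F)$, with hazard function $g$ and order $d$. Take a word $w$ as in the hypothesis, of length $L>\max(m,d)$. There is an $F'\in\mathcal D$ that contains both $F$ and $w$. Define

$$g^\pm=\tfrac12\pm\epsilon\ \text{ on }[w],\qquad g^\pm=g\ \text{ elsewhere},$$

and let $P^\pm$ be the corresponding stationary chains.

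If $c\notin F'$, then $g$ is constant on $[c]$. Moreover $c$ is not a suffix of $w$, so $[c]$ either lies in $[w]$ or is disjoint from it. Therefore $P^\pm\in\mathcal M_\epsilon(F')$.

We next check that the laws of the word $X_0^{T_w}$ under $P$ and under $P^\pm$ are at total variation distance $o(1)$ as $L\to\infty$, uniformly in $w$. Draw the past up to time $-L$ from $P^\pm$. Continue it in two ways with the same independent uniform variables, once with $g^\pm$ and once with $g$.

The two sequences agree up to and including the first instant $t\ge-L$ at which $w$ ends. The first sequence has law $P^\pm$, so the probability that $t\le L-2$ is at most $2L(1-a)^L$. Outside this event $t=T_w$ for both sequences.

The second sequence is the fixed irreducible aperiodic chain $P$, started from some state at time $-L$. Its law from time $0$ on therefore tends to $P$ in total variation, uniformly in that state. This proves the assertion. Since $T_w\ge L-1$, it also shows that $P^\pm\to P$ weakly.

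Let $u$ end in $w$. As $g^-\le g^+$, each term of (1) for $P^-$ is at least the corresponding term for $P^+$. The first terms differ by $2\epsilon$. Hence

$$\theta_{P^-}(u)-\theta_{P^+}(u)\ge2\epsilon.$$

An estimate given at $T_w$ is thus at distance at least $\epsilon$ from one of these two values. So for one of the signs, the event

$$\bigl\{\text{the scheme stops at }T_w\text{ and }|f(X_0^{T_w})-\theta_{P^\pm}(X_0^{T_w})|\ge\epsilon\bigr\}$$

has $P$-probability at least $1/4$. This event is determined by $X_0^{T_w}$. For large $L$ its probability under that law $P^\pm$ exceeds $1/5$, and then $P^\pm\in G_m$. So $G_m$ is dense.

The ergodic laws are the extreme points of the compact metrizable convex set of stationary laws, and therefore form a $G_\delta$ set ([17], Proposition 1.3). They are dense in $\mathcal Y$, since the chains above are ergodic. By Baire's theorem some ergodic $Q$ lies in every $G_m$. With $Q$-probability at least $1/5$, the error exceeds $\epsilon/2$ at infinitely many stops. The Claim follows.

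**Step 9.** We prove Theorem 1(b).

Fix $b>2$ and put $\varphi(k)=(k+1)\psi(b^k)$. Call a collection of trees *small* if there are countably many trees of growth $O(\varphi)$ such that each member of the collection lies in one of them. A countable union of small collections is small. By taking finite unions, the covering trees can always be made increasing.

Suppose that $\mathcal C$ is not $\varphi$-coverable. Then for some $\delta=1/i$ the collection of $\delta$-limit trees is not small. Let $\mathcal D$ consist of the finite trees $F$ for which the $\delta$-limit trees containing $F$ do not form a small collection. The empty tree belongs to $\mathcal D$, and $\mathcal D\subseteq\mathcal F_\delta$.

There are only countably many finite trees. So the $\delta$-limit trees that have a finite subtree outside $\mathcal D$ form a small collection. Let $F\in\mathcal D$. Every other $\delta$-limit tree containing $F$ is a union of members of $\mathcal D$ containing $F$, and so lies in $K(\mathcal D,F)$. By the definition of $\mathcal D$, it follows that $|K(\mathcal D,F)|_k$ is not $O(\varphi(k))$.

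Let $W_L$ be the set of words of length $L$ in $K(\mathcal D,F)$. A bound $|W_L|=O(\psi(b^L))$ would give $|K(\mathcal D,F)|_k=O(\varphi(k))$. Hence

$$|W_L|/\psi(b^L)\to\infty$$

along a subsequence.

Decrease $\epsilon$ so that $2\epsilon\le\delta$, $\epsilon\le1/2-a$ and $b(1/2-\epsilon)>1$. Let $P\in\mathcal M_\epsilon(F)$. By (7), $S_n=O(\psi(n))$ almost surely under $P$.

In (6) take $W=W_L$ and $\rho=(1/2-\epsilon)^L$. Then $N\le b^L$ for large $L$, so $S_N/|W_L|\to0$ almost surely along the subsequence. Thus (6) verifies the hypothesis of the Claim, which contradicts universality.

**Step 10.** We prove the necessity statements in Theorem 2.

Write $\langle v\rangle$ for the tree of suffixes of a word $v$. If $v\in Z_\delta$, then $\langle v\rangle\in\mathcal F_\delta$. Once $\delta$ is chosen, we take $\epsilon=\min(\delta/2,\,1/2-a)$, so that (7) applies.

For (a), suppose that $Z$ is not empty. Choose $\delta$ and $x\in\partial Z_\delta$, and let $\mathcal D=\{\langle x_{-k}^0\rangle:k\ge0\}$. If the scheme almost surely skips finitely many instants under $P$, then the probability of a stop at $T_w$ tends to one as $|w|\to\infty$. So a scheme with this property on $\mathcal C$ satisfies the hypothesis of the Claim, and is not universal.

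For (b), let $\mathcal N$ be the $\sigma$-ideal generated by the closed sets that are null for some Markov chain in $\mathcal C$. Suppose that a universal scheme has density one on $\mathcal C$ and that $Z\notin\mathcal N$. Then $\partial Z_\delta\notin\mathcal N$ for some $\delta$. Put

$$K=\{w:\partial Z_\delta\cap[w]\notin\mathcal N\}.$$

This is a nonempty subtree of $Z_\delta$, and $\partial Z_\delta\setminus\partial K\in\mathcal N$. For $v\in K$, the closed set $\Gamma_v=\partial K\cap[v]$ is therefore not in $\mathcal N$. So it has positive probability under every Markov chain in $\mathcal C$.

Let $\mathcal D=\{\langle v\rangle:v\in K\}$. Take $v\in K$, a chain $P\in\mathcal M_\epsilon(\langle v\rangle)$ of order $d$, and $0<\gamma<P(v)$. For each point of $\Gamma_v$, take its shortest suffix of probability at most $\gamma$. Let $W$ be the finite set of words so obtained.

No word of $W$ is a suffix of another. All of them lie in $K$ and end in $v$, so $W\subseteq K(\mathcal D,\langle v\rangle)$. Their cylinders cover $\Gamma_v$, whence

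$$|W|\ge P(\Gamma_v)/\gamma.$$

Each $w\in W$ is a letter followed by a word of probability greater than $\gamma$. By (4), $P(w)\ge a^{d+1}\gamma$.

Apply (6) with $\rho=a^{d+1}\gamma$. Then $N=O(|W|)$ as $\gamma\to0$, and density one gives $S_N/|W|\to0$ almost surely. The words of $W$ become arbitrarily long, since $a^{|w|}\le\gamma$. The hypothesis of the Claim holds once more, which is a contradiction.

Finally, the chains in $\mathcal C$ have full support. Their closed null sets are thus nowhere dense, and $Z$ is meager.

**Step 11.** We deduce the corollaries.

By the definition of $H$,

$$\limsup_{n\to\infty}k_P(n)/\log_2n\le1/H(P).$$

For $s>\dim\mathcal C$, Theorem 1(a) with $\varphi(k)=2^{sk}$ therefore gives a universal scheme with $H(P)s(P)\le s$ on $\mathcal C$.

Conversely, suppose that a universal scheme has $H(P)s(P)\le c$ on $\mathcal C$. A chain whose hazards are within $\epsilon$ of $1/2$ has $H(P)\ge-\log_2(1/2+\epsilon)$. So Theorem 1(b) applies with $\psi(n)=n^{c'}$, where

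$$c'=\frac{c+\epsilon}{-\log_2(1/2+\epsilon)}.$$

It gives $\dim\mathcal C\le c'\log_2b$. Letting $b\downarrow2$ and $\epsilon\downarrow0$ yields $\dim\mathcal C\le c$.

The second assertion of Corollary 1 follows from Theorem 1 with $\varphi(k)=(k+1)^d$ and $\psi(n)=(1+\ln n)^c$.

A class as in Corollary 2 is solid, because $\omega_Q\le\omega_P$ implies $\omega_Q^*\le\omega_P^*$. Suppose that the infimum is zero. For each $\delta$ there is a word $w$ with $\omega_P^*(w)\le\delta$ for all $P\in\mathcal C$. No word of $Z_\delta$ contains $w$. Under any law in $\mathcal P$, almost every past contains $w$, so $\partial Z_\delta$ is null. Theorem 2(b) gives density one.

Suppose instead that the infimum exceeds some $\delta>0$. If $u$ is a subword of $w$, then $\omega_P^*(u)\ge\omega_P^*(w)$. Choosing $w$ to contain all words of length $k$, we obtain a $P\in\mathcal C$ with $\omega_P^*>\delta$ on all words of length at most $k$.

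Put $\epsilon=\min(\delta/2,\,1/2-a)$. Then $\mathcal C$ contains every chain of order $k$ whose hazards are within $\epsilon$ of $1/2$. One such chain has hazard $1/2\pm\epsilon$ according to the oldest of the last $k$ letters, and it has $\omega=2\epsilon$ on all words shorter than $k$. As $k$ is arbitrary, $Z$ is the whole space. Theorem 2(b) now excludes density one, and the proofs are complete.

The device of changing a process at the first occurrence of a rare word goes back to Bailey [8] and Ryabko [9], and is used in [4]. Our test adapts the tests for memory words in [1] and [5]. Related one-sided inference for context trees appears in [12]. The function $\omega_P$ is a version of the continuity rate of Oliveira [10], who also estimates transition probabilities from martingale bounds that are uniform over words. For estimation at all instants under continuity, when universality is not required, see [6]. Countable decompositions as criteria for almost sure inference appear in Dembo and Peres [13] and in Wu and Santhanam [14].
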